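# Cycles and Labels Determine the Linear Rate of the Dual Augmented Lagrangian Method for CRF Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact dual augmented Lagrangian method (IDAL) learns conditional random fields at a linear rate, but this rate involves an error bound constant that has not been evaluated. We show that, for any smooth entropy surrogate, its worst-case value is, up to polynomial factors, the square of the smallest positive coordinate of a vertex of the local polytope. On connected graphs of bounded degree with enough labels, each independent cycle then costs a constant factor. We also classify all minor-closed graph classes. With two labels the rate is always inverse polynomial. With three labels this holds exactly when long chains of cycles are excluded. With four or more, fans must be excluded as well. In all other cases, halving the dual gap can take exponentially many updates.

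## 1 Introduction

Clique-wise dual methods train a conditional random field (CRF) without repeated global inference. They keep one distribution per clique and use Lagrange multipliers to make these distributions agree. Hu and Obozinski (2018) combined this idea with a smooth (Gini) entropy surrogate and an inner loop of stochastic dual coordinate ascent (SDCA). The resulting algorithm, IDAL, converges linearly.

Their rate has two ingredients. The rate $\pi$ of the inner loop is explicit. The rate $\kappa$ of the multiplier updates comes from an existence theorem. Since the multipliers carry information across the graph, it is natural to ask: *for which graphs and label sets is this linear rate actually fast?*

We answer this question with upper and lower bounds. The answer is not governed by treewidth, and it changes twice with the number of labels. For example, on a chain with one global variable attached to every node, the worst-case number of updates is polynomial with three labels and exponential with four.

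Section 3 recalls the algorithm, and Section 4 introduces the granularity of the local polytope. Section 5 shows that granularity determines the rate, and Section 6 evaluates it. All proofs are in the appendices.

## 2 Related Work

The linear rates of Yen et al. (2016) and Hu and Obozinski (2018) rely on the error bound of Hong and Luo (2017). Gidel et al. (2018, Eq. 26) give a global inequality of the same shape as our (3), without evaluating its constant in terms of the graph. Necoara and Nedelcu (2014) and Zhang and Luo (2020) give other global dual error bounds. For linear programs, Cole et al. (2023) design a first-order method governed by the circuit imbalance of the constraints. These results are upper bounds. We identify the constant for the local polytope and prove a matching lower bound on every graph. Our margin $\delta$ is similar in spirit to the facial distance of Peña and Rodríguez (2019).

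The local polytope is integral on forests and half-integral for two labels (Padberg, 1989). Průša and Werner (2013) showed that local polytopes can represent arbitrary polytopes. Exponentially small vertex coordinates with three labels, and the idea of doing arithmetic with forbidden label pairs, are due to them. Kharoof and Okay (2026) characterize the vertices for particular multigraphs. We determine which graph classes admit small coordinates, for every number of labels.

Two of our tools come from parameterized complexity. Necklace minors and their relation to elimination distance appear in Bougeret et al. (2020) and Dekker and Jansen (2022). Brand et al. (2021) showed that bounded treedepth implies bounded denominators. We prove the versions we need.

## 3 CRF Learning with IDAL

Let $G=(\mathcal V,\mathcal E)$ be a simple graph with $m$ nodes and at least one edge. Each node has $k\ge2$ labels, and the cliques are $\mathcal C=\mathcal V\cup\mathcal E$. Let $\mathcal I$ be the product of the probability simplices of the cliques. For an edge $e$ and an end $i$, let $(A\mu)_{ei}$ be $\mu_i$ minus the marginal of $\mu_e$ on $i$. The *local polytope* is $\mathcal L=\{\mu\in\mathcal I:A\mu=0\}$.

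The dual learning problem is to minimize $f(\mu)=f_0(\mu)-\langle\ell,\mu\rangle$ over $\mathcal L$, where
$$f_0(\mu)=-\gamma H(\mu)+\frac1{2\lambda}\|\Psi\mu\|^2+\frac1{2\rho}\|A\mu\|^2 .$$
Here $\Psi$ is the feature matrix, $\ell$ is the loss vector, $\gamma\ge0$ and $\lambda,\rho>0$. The weights are $w=-\Psi\mu/\lambda$.

Except in Proposition 1, $H$ is concave with Lipschitz gradient on $\mathcal I$. The main example is the Gini surrogate $\sum_c(1-\|\mu_c\|^2)$. Let $L$ be the Lipschitz constant of $\nabla f_0$ and let $B=L|\mathcal C|$.

The function
$$d(\xi)=\max_{\mu\in\mathcal I}\ \langle\xi,A\mu\rangle-f(\mu)\tag{1}$$
is convex and $\rho$-smooth, and $\nabla d(\xi)=A\mu$ for any maximizer $\mu$ (Hu and Obozinski, 2018, Lemma D.1). Let $\Gamma(\xi)=d(\xi)-\min d$.

IDAL starts from $\xi^1=0$. At epoch $t$ it approximately solves (1) at $\xi^t$, moving from $\hat\mu^{t-1}$ to $\hat\mu^t$, and then sets $\xi^{t+1}=\xi^t-A\hat\mu^t/\rho$. Let $\Delta_t^0$ and $\hat\Delta_t$ be the inner suboptimalities before and after the move. We assume
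$$\mathbb E[\hat\Delta_t\mid\text{past}]\le\beta\Delta_t^0,\qquad\beta\le1/24.\tag{2}$$
For the Gini surrogate with $\gamma>0$, it suffices to take $\lceil\log(24)/\pi\rceil$ SDCA steps (Hu and Obozinski, 2018, Proposition 1).

Write $\Gamma_t=\Gamma(\xi^t)$ and $V_t=\Gamma_t+2\hat\Delta_t$. The *outer rate* $\kappa$ is the largest constant such that $\|\nabla d(\xi)\|^2\ge2\rho\kappa\,\Gamma(\xi)$ whenever $\Gamma(\xi)\le\Gamma_1$.

## 4 Granularity of the Local Polytope

**Definition 1.** The *granularity* $\omega=\omega_k(G)$ is the smallest positive coordinate of any vertex of $\mathcal L$.

Call $\mu\in\mathcal I$ *frustrated* if its support contains the support of no point of $\mathcal L$. The frustrated points form a union of faces of $\mathcal I$. Let $\delta$ be the minimum of $\|A\mu\|$ over them.

**Lemma 1.** $\ \omega\sqrt{2/(k|\mathcal E|)}\le\delta\le2\omega$.

## 5 Convergence Analysis

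### 5.1 An explicit rate

**Theorem 1.** *For all $\xi$,*
$$\|\nabla d(\xi)\|^2\ge\delta^2\min\{1,\Gamma(\xi)/B\}.\tag{3}$$
*Consequently, for $0<\epsilon\le B$ and $T_\epsilon=\min\{t:V_t\le\epsilon\}$,*
$$\kappa\ge\frac{\omega^2}{\rho k|\mathcal E|\max\{B,\Gamma_1\}},\qquad
\mathbb E T_\epsilon\le1+\frac{2\rho k|\mathcal E|}{\omega^2}\Big(\mathbb EV_1+B\log\frac{eB}{\epsilon}\Big).$$

No strong convexity or nondegeneracy is assumed. The data enter only through $L$ and the initial gap.

### 5.2 A matching lower bound

**Theorem 2.** *Fix any $G$, $k$, $f_0$ and $M\ge1$, and let $R=\rho M/(4\sqrt m\,\omega)$. There is a loss vector with $\|\ell\|_\infty\le M+\max_{\mathcal I}\|\nabla f_0\|_\infty$ for which the following hold.*

*(a) $\kappa\le1/(2R)$ and $\Gamma_1\le M\omega\sqrt{2k|\mathcal E|}+4Lk|\mathcal E|\omega^2$.*

*(b) If $f_0$ is strictly convex and the inner problems are solved exactly, then $\hat\mu^t$ is the same infeasible point for all $1\le t\le R+1$.*

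*(c) Let $T=\min\{t:\Gamma_t\le\Gamma_1/2\}$. For any inner solver satisfying (2), $\mathbb ET\ge R/32$ if the first inner problem is solved exactly. If instead $\beta\le\kappa$, then from any $\hat\mu^0$,*
$$\mathbb ET\ge\frac{R}{32+128\,m(1+L)|\mathcal C|/\rho}.$$

The guarantee of Hu and Obozinski requires $\beta<\kappa/3$, so (c) applies to the inner loops it prescribes. Taking $M=1/\omega$ shows that the exponent $2$ in Theorem 1 is optimal on every graph. Taking $M=1$ shows that moderately sized data already force $1/\omega$ updates, up to polynomial factors. Appendix B.4 gives a version with $\ell=0$ and a single scalar weight.

### 5.3 The role of smoothness

The lower bound uses the finite slope of $H$ at the boundary of $\mathcal I$. With Shannon entropies on the cliques, the dependence on $\omega$ disappears.

**Proposition 1.** *Let $H(\mu)=-\sum_c\sum_y\mu_c(y)\log\mu_c(y)$ and $\gamma>0$, and let $L$ be the smoothness constant of the quadratic part of $f$. Suppose that $\|\ell+\Psi^\top w^\star\|_\infty\le M$ at the optimum, and put $\zeta=k^{-2}e^{-10M/\gamma}$. Then, on every graph,*
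$$\|\nabla d(\xi)\|^2\ge\min\Big\{\frac{\zeta^2}{16},\ \frac{\Gamma(\xi)}{2L+4\gamma/\zeta}\Big\}.$$

For fixed $k$ and $M/\gamma$, Lemma B.1 turns this into a polynomial bound on the number of multiplier updates.

## 6 Dependence on the Graph

### 6.1 The cost of a cycle

**Theorem 3.** *Let $G$ be connected, with maximum degree $D$ and $\chi=|\mathcal E|-m+1$ independent cycles. Then $\omega_k(G)\ge(2k)^{-k\chi}$. If $k\ge3D+2$, then also $\omega_k(G)\le2^{-\lfloor\chi/2\rfloor}$.*

### 6.2 A classification of graph classes

An *$n$-necklace* in $G$ is a sequence of $n$ disjoint node sets, called beads. Each bead induces a connected subgraph containing a cycle, and consecutive beads are joined by an edge. The *$n$-fan* is a path on $n$ nodes together with a hub adjacent to all of them.

A class has *bounded necklaces* if, for some $n$, none of its graphs contains an $n$-necklace. It has *bounded fans* if it excludes some fan as a minor.

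**Theorem 4.** *Fix $k$ and a minor-closed class of graphs. The minimum of $\omega_k(G)$ over its graphs with at most $m$ nodes is as follows.*

| Class | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| Bounded necklaces, bounded fans | $\ge1/2$ | $\Theta(1)$ | $\Theta(1)$ |
| Bounded necklaces, unbounded fans | $\ge1/2$ | $m^{-\Theta(1)}$ | $2^{-\Theta(m)}$ |
| Unbounded necklaces | $\ge1/2$ | $2^{-\Theta(m)}$ | $2^{-\Theta(m)}$ |

Combining Theorems 1, 2 and 4 answers our question.

**Corollary 1.** *Fix $k$, $\gamma$, $\lambda$, $\rho$, the Gini surrogate and a minor-closed class. Suppose that*

- *$k=2$, or*
- *$k=3$ and the class has bounded necklaces, or*
- *$k\ge4$ and the class has bounded necklaces and bounded fans.*

*Then $\mathbb ET_\epsilon$ is polynomial in $m$, $L$, $\mathbb EV_1$ and $\log(1/\epsilon)$. In every other case there are instances with polynomially bounded data on which IDAL, under either condition of Theorem 2(c), needs $2^{\Omega(m)}$ expected multiplier updates to halve $\Gamma_1$.*

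### 6.3 Discussion

Fans and $2\times n$ grids have treewidth two, so exact inference on them takes linear time. IDAL can nevertheless be exponentially slow on them, with four and three labels respectively.

These are worst-case statements about high accuracy. For $M=1$, the gap in Theorem 2 is itself of order $\omega$, up to polynomial factors. The lower bound therefore says that accuracy $\epsilon$ can cost nearly $1/\epsilon$ updates on a graph with only $O(\log(1/\epsilon))$ nodes. It does not conflict with the good behavior observed at moderate accuracy.

## 7 Conclusion

With a smooth entropy surrogate, the worst-case rate of IDAL is determined by the granularity of the local polytope. In minor-closed classes, necklaces and fans are the only obstructions to a polynomial bound. Shannon clique entropies avoid both when the potentials are bounded relative to the temperature. It would be interesting to know the rate for random data.

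# Supplementary Material

## A Proof of Lemma 1

For a set $Z$ of coordinates, let $\nu(Z)$ be the sum of those coordinates of $\nu$, and let $\operatorname{val}(Z)=\min_{\nu\in\mathcal L}\nu(Z)$.

**Lemma A.1.** *$\omega$ is the smallest positive value of $\operatorname{val}(Z)$.*

*Proof.* The minimum defining $\operatorname{val}(Z)$ is attained at a vertex, so it is $0$ or at least $\omega$. Conversely, let a vertex $v$ have a coordinate equal to $\omega$. Let $Z$ consist of this coordinate and the zeros of $v$. No other point of $\mathcal L$ has its support inside that of $v$, so $0<\operatorname{val}(Z)\le\omega$. □

**Lemma A.2.** *Let $\mu\in\mathcal I$ have zero set $Z$. Some $\nu\in\mathcal L$ satisfies $2\nu(Z)\le\|\nu-\mu\|_1\le\|A\mu\|_1$.*

*Proof.* Keep the node blocks. For $e=ij$, draw $(a,b)\sim\mu_e$. By maximal coupling, replace $a$ by some $a'\sim\mu_i$ that differs from it with probability $\frac12\|(A\mu)_{ei}\|_1$, and treat $b$ likewise. Let $\nu_e$ be the law of $(a',b')$. This gives the second inequality. The first holds because $\nu$ and $\mu$ have the same total mass. □

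*Proof of Lemma 1.* If $\mu$ is frustrated with zero set $Z$, then $\operatorname{val}(Z)>0$. The two lemmas give
$$2\omega\le\|A\mu\|_1\le\sqrt{2k|\mathcal E|}\,\|A\mu\|.$$

For the upper bound, take a vertex $v$ with a coordinate equal to $\omega$. We may choose it in an edge block, since each node coordinate is a sum of edge coordinates or, at an isolated node, is integral. Move this mass to another entry of the same block, chosen within the support if $\omega<1$.

The new point has strictly smaller support than $v$, or is a vertex of $\mathcal I$ outside $\mathcal L$. Either way it is frustrated. Its residual has at most four nonzero entries, each equal to $\pm\omega$. □

## B Proofs of Theorems 1 and 2 and Proposition 1

### B.1 Descent of the combined gap

Let $g_t=\nabla d(\xi^t)$, $\hat g_t=A\hat\mu^t$ and $q_t=\|g_t\|^2/(2\rho)$. The one-step estimates below follow Hu and Obozinski (2018, Appendix D.2).

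**Lemma B.1.** *Under (2), conditionally on the first $t$ epochs,*
$$\mathbb E V_{t+1}\le V_t-\tfrac12(q_t+\hat\Delta_t),\qquad\|\hat g_t\|^2\le4\rho(q_t+\hat\Delta_t).\tag{4}$$
*Suppose also that $\|\nabla d\|^2\ge2\rho\alpha\min\{B',\Gamma\}$ everywhere, where $0<\alpha\le\frac12$. Then, for $\epsilon\le B'$,*
$$\mathbb ET_\epsilon\le1+\frac2\alpha\Big(\frac{\mathbb EV_1}{B'}+\log\frac{eB'}\epsilon\Big).$$

*Proof.* Since $f-\frac1{2\rho}\|A\cdot\|^2$ is convex, $\|\hat g_t-g_t\|^2\le2\rho\hat\Delta_t$. This gives the second part of (4). Smoothness of $d$ gives
$$\Gamma_{t+1}\le\Gamma_t+\frac{\|\hat g_t-g_t\|^2-\|g_t\|^2}{2\rho}\le\Gamma_t-q_t+\hat\Delta_t.$$
Next,
$$\Delta^0_{t+1}=\Gamma_{t+1}-\Gamma_t+\hat\Delta_t+\|\hat g_t\|^2/\rho\le3q_t+6\hat\Delta_t.$$
With (2), these bounds give $\mathbb EV_{t+1}\le\Gamma_t-\frac34q_t+\frac32\hat\Delta_t$, which implies (4).

Under the additional hypothesis, $q_t+\hat\Delta_t\ge\alpha\min\{B',V_t\}$. The function
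$$\Phi(v)=\int_0^v\frac{du}{\max\{\epsilon,\min\{u,B'\}\}}$$
is increasing and concave. Hence $\Phi(V_t)$ decreases in conditional expectation by at least $\alpha/2$ whenever $V_t>\epsilon$. Summing up to time $T_\epsilon$ gives $\frac\alpha2\mathbb E[T_\epsilon-1]\le\mathbb E\Phi(V_1)$. Finally, $\Phi(v)\le\log(eB'/\epsilon)+v/B'$. □

### B.2 Proof of Theorem 1

Let $\mu$ maximize (1). Let $s\in[0,1]$ be maximal such that $s\nu\le\mu$ for some $\nu\in\mathcal L$. If $s=1$, then $\nabla d(\xi)=0$ and (3) is trivial.

Otherwise $\mu'=(\mu-s\nu)/(1-s)$ lies in $\mathcal I$. It is frustrated: if $t\nu'\le\mu'$ with $t>0$ and $\nu'\in\mathcal L$, then $s\nu+(1-s)t\nu'\le\mu$ contradicts maximality. Therefore
$$\|\nabla d(\xi)\|=(1-s)\|A\mu'\|\ge(1-s)\delta.$$
This proves (3) if $s=0$.

If $s>0$, the support of $\nu$ lies in that of $\mu$. Both $\pm(\nu-\mu)$ are then feasible directions at $\mu$, so the objective of (1) has zero derivative along them. By weak duality and smoothness,
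$$\min d\ge-f(\nu)\ge d(\xi)-\tfrac L2\|\nu-\mu\|^2.$$
Since $\|\nu-\mu\|^2=(1-s)^2\|\nu-\mu'\|^2\le2|\mathcal C|(1-s)^2$, we get $\Gamma(\xi)\le B(1-s)^2$. This proves (3).

Let $u\in\mathcal L$ be the uniform point. For any $\mu\in\mathcal I$, we have $\|A\mu\|^2\le\rho L\|\mu-u\|^2\le\rho B$. Thus $\alpha=\delta^2/(2\rho B)$ is at most $\frac12$. The remaining claims follow from (3), Lemma 1 and Lemma B.1. □

### B.3 Proof of Theorem 2

Let $\tilde\mu$ be frustrated, with $\tilde g=A\tilde\mu$ of norm $\delta$, and let $Z$ be its zero set. Choose
$$\ell=\nabla f_0(\tilde\mu)-M\mathbf 1_Z,\qquad\text{so that}\qquad\nabla f(\tilde\mu)=M\mathbf 1_Z.\tag{5}$$

The point $\tilde\mu$ minimizes $\|A\mu\|^2$ on the face of $\mathcal I$ that contains it in its relative interior. Hence $A^\top\tilde g$ is constant on the support of each block of $\tilde\mu$. Every column of $A$ has at most $m$ nonzero entries, all $\pm1$, so $\|A^\top\tilde g\|_\infty\le\sqrt m\,\delta$.

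Let $s_0=M/(2\sqrt m\,\delta)$ and $0\le s\le s_0$. In each block, the vector $M\mathbf 1_Z+sA^\top\tilde g$ attains its minimum throughout the support of $\tilde\mu$. This is the optimality condition for $\tilde\mu$ in (1) at $\xi=-s\tilde g$. By Lemma 1, $\rho s_0\ge R$.

*Part (b).* The maximizer is unique. By induction, $\xi^t=-(t-1)\tilde g/\rho$ and $\hat\mu^t=\tilde\mu$ as long as $t-1\le\rho s_0$.

*Part (a).* We have $\Gamma_1\ge d(0)-d(-s_0\tilde g)=s_0\delta^2$. With $N=\rho\Gamma_1/\delta^2$, this gives
$$N\ge R,\qquad N\Gamma_1\ge\frac{\rho M^2}{4m},\qquad\kappa\le\frac{\|\nabla d(0)\|^2}{2\rho\Gamma_1}=\frac1{2N}.\tag{6}$$
For the point $\nu$ given by Lemma A.2,
$$\Gamma_1\le f(\nu)-f(\tilde\mu)\le M\nu(Z)+\tfrac L2\|\nu-\tilde\mu\|^2.$$
The bound on $\Gamma_1$ follows from $\|\tilde g\|_1\le2\omega\sqrt{2k|\mathcal E|}$.

*Part (c).* Let $S=\sum_t\|\hat g_t\|^2$. Summing (4) gives $\mathbb ES\le8\rho\,\mathbb EV_1$. By convexity and Cauchy–Schwarz,
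$$\Gamma_1-\Gamma_t\le\delta\|\xi^t\|\le\delta\sqrt{tS}/\rho.$$
Thus $T\ge\rho^2\Gamma_1^2/(4\delta^2S)$, and Jensen's inequality yields
$$\mathbb ET\ge\frac N{32}\cdot\frac{\Gamma_1}{\mathbb EV_1}.$$
If the first inner problem is solved exactly, then $V_1=\Gamma_1$. If $\beta\le\kappa$, then (6) and $\Delta_1^0\le(M+L)|\mathcal C|$ give
$$\frac{\mathbb EV_1}{\Gamma_1}\le1+\frac{\Delta_1^0}{N\Gamma_1}\le1+\frac{4m(1+L)|\mathcal C|}\rho.\qquad\square$$

### B.4 A hard instance without loss augmentation

Take the Gini surrogate with $\gamma>0$. Add isolated nodes, that is, one-variable training examples, with observed label $1$ and $\tilde\mu_i=(\frac34,\frac14,0,\dots,0)$. They change neither $\omega$ nor $\delta$.

Let $\theta$ be the loss vector (5) for $\Psi=0$, and let $\mu^{\rm obs}$ be the indicator vector of the observed labeling. Each added node contributes $\gamma/4$ to $\sigma=\langle\theta,\mu^{\rm obs}-\tilde\mu\rangle$. Polynomially many of them therefore ensure $\sigma\ge\lambda$.

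Now set $\ell=0$ and use the single feature $\phi=\sqrt{\lambda/\sigma}\,\theta$, so that $\Psi\mu=\langle\phi,\mu-\mu^{\rm obs}\rangle$ on $\mathcal I$. The gradient of $(\Psi\mu)^2/(2\lambda)$ at $\tilde\mu$ is $-\theta$, up to irrelevant constants on each clique. Hence $\nabla f(\tilde\mu)=M\mathbf 1_Z$ again, and the proof above applies.

### B.5 Proof of Proposition 1

At a saddle point, $\mu_c^\star\propto\exp\big((\ell+\Psi^\top w^\star+A^\top\xi^\star)_c/\gamma\big)$. Fix a node $i$ and labels $a,a'$. Put
$$\Lambda=\gamma\log\frac{\mu_i^\star(a)}{\mu_i^\star(a')},\qquad x_e=\xi^\star_{ei}(a)-\xi^\star_{ei}(a').$$
The node block gives $|\Lambda-\sum_{e\ni i}x_e|\le2M$. Marginalizing each edge block gives $|\Lambda+x_e|\le2M$. Adding these $\deg(i)+1$ relations gives $|\Lambda|\le2M$, and so $|x_e|\le4M$. Two entries of any block thus have ratio at most $e^{10M/\gamma}$. Hence $\mu^\star\ge\zeta$ entrywise.

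Let $g=\nabla d(\xi)$ and suppose that $\|g\|\le\zeta/4$. Each block of $g$ sums to zero. Define $z$ to vanish on nodes, with $z_e(a,b)=-2(g_{ei}(a)+g_{ej}(b))/k$ on $e=ij$. Then $Az=2g$, each block of $z$ sums to zero, and $\|z\|\le2\|g\|\le\zeta/2$.

The segment from $\mu^\star$ to $\mu^\star+z$ lies in $\mathcal I$, and $f$ is $L'$-smooth on it with $L'=L+2\gamma/\zeta$. Using $\mu^\star+z$ in (1), and then convexity of $d$,
$$\Gamma(\xi)\ge2\langle\xi-\xi^\star,g\rangle-2L'\|g\|^2\ge2\Gamma(\xi)-2L'\|g\|^2.$$
So $\Gamma(\xi)\le2L'\|g\|^2$. □

## C Proof of Theorem 3 and associated lemmas

From here on we allow loops and parallel edges, both of which create cycles. A loop at $i$ carries a table whose two marginals equal $\mu_i$, and it contributes $2$ to the degree. Contraction keeps loops and parallel edges. The empty graph has granularity $1$. Lemma A.1 remains valid.

### C.1 Graph operations

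*Suppressing* a loopless node of degree two replaces it and its two edges by one edge.

**Lemma C.1.** *If $G'$ is a minor of $G$, then $\omega_k(G)\le\omega_k(G')$. Equality holds if $G'$ arises by deleting a node of degree at most one, or by suppressing a node.*

*Proof.* After a deletion, $\mathcal L(G')$ is a coordinate projection of $\mathcal L(G)$, since missing edges can be filled with product distributions. Every vertex of the image is the image of a vertex. After contracting $e$, $\mathcal L(G')$ is identified with the face of $\mathcal L(G)$ on which $\mu_e$ is diagonal. This proves the inequality.

Now suppress a node $j$ with edges $e=ij$ and $e'=jl$, and let $\operatorname{val}(Z)>0$ in $G$. Define $Z'$ to agree with $Z$ on the surviving cliques. On the new edge, put $(a,c)$ in $Z'$ unless some label $b$ has $(e;a,b)$, $(j;b)$ and $(e';b,c)$ all outside $Z$.

Given $\nu\in\mathcal L(G)$, glue $\nu_e$ and $\nu_{e'}$ into a law of $(a,b,c)$ and marginalize out $b$. A union bound gives $\operatorname{val}(Z')\le\operatorname{val}(Z)$. Conversely, a point vanishing on $Z'$ lifts to a point vanishing on $Z$, by choosing $b$ as a function of $(a,c)$. Thus $\operatorname{val}(Z')>0$, and Lemma A.1 gives equality.

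For a leaf $j$ attached to $i$, use the same argument, adding to $Z'$ the labels of $i$ that admit no such $b$. An isolated node contributes only an integral simplex factor. □

Applying these reductions as long as possible gives the *kernel* $G^\circ$. It is a minor of $G$ with the same granularity. Each of its nodes has degree at least three, or forms a component with a single loop.

### C.2 The equations of a vertex

For a vertex $v$ of $\mathcal L$ and an edge $e=ij$, view the support of $v_e$ as a bipartite graph $\mathcal S_e$ between the labels of $i$ and those of $j$.

**Lemma C.2.** *Each entry of $v_e$ equals $v_i(S)-v_j(S')$ for some label sets $S,S'$. The node blocks of $v$ are the unique solution $p$ of the following system $\Sigma$:*

- *$\sum_ap_i(a)=1$ for every node $i$;*
- *$p_i(a)=0$ whenever $v_i(a)=0$;*
- *$p_i(S)=p_j(S')$ for every edge $e=ij$ and component $(S,S')$ of $\mathcal S_e$.*

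*In particular, $\omega_k(G)\ge(2k)^{-km/2}$.*

*Proof.* The graph $\mathcal S_e$ is a forest, since otherwise we could perturb $v_e$ in both directions around a cycle. Removing an edge of this forest and balancing the mass on one side gives the first claim.

A solution $p$ extends to signed edge tables supported on the forests $\mathcal S_e$, because every component is balanced. The resulting vector $\mu$ satisfies the equality constraints of $\mathcal L$ and vanishes wherever $v$ does. Hence $v\pm t(\mu-v)\in\mathcal L$ for small $t$, which forces $\mu=v$.

The system has $km$ unknowns, and its integer rows have norm at most $\sqrt{2k}$. Cramer's rule and Hadamard's inequality give a common denominator of at most $(2k)^{km/2}$. □

### C.3 Proof of Theorem 3

*Lower bound.* The kernel is empty if $\chi=0$ and has one node if $\chi=1$. Otherwise it has $m'$ nodes, $m'+\chi-1$ edges and minimum degree at least three, so $m'\le2\chi-2$. Apply Lemma C.2 to the kernel.

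*Upper bound.* Forbidding labels or label pairs defines a face of $\mathcal L$. We use rules of the form "$y_i\in S\iff y_j\in S'$" on an edge. A table obeying one such rule and having marginals $p_i,p_j$ exists exactly when $p_i(S)=p_j(S')$.

Let $n=\lfloor\chi/2\rfloor$, which we may assume positive. Take a spanning tree and a depth-first walk that covers it and visits each node at most as often as its degree in the tree. Choose $2n$ non-tree edges and assign each to one of its ends, its *owner*. Number them $e_1,\dots,e_{2n}$ in the order in which their owners are first visited.

Cut the walk at the first visits to the owners of $e_2,e_4,\dots,e_{2n-2}$. This gives subwalks $W_1,\dots,W_n$, with consecutive ones sharing an end, such that $W_t$ contains the owners of $e_{2t-1}$ and $e_{2t}$. The number of subwalks containing a node is at most its number of visits plus the number of cuts at it. This is at most $D$.

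Let $x_t=2^{-t-1}$ for $0\le t\le n$. Give every node the breakpoint $\frac12$. Give the nodes of $W_t$ the further breakpoints $x_{t-1}$, $x_t$ and $\frac12+x_t$. The breakpoints of a node cut $[0,1)$ into at most $3D+2$ intervals. Use these as its labels and forbid any others. Impose the following rules.

- On a tree edge, the two labels lie on the same side of every common breakpoint.
- On $e_{2t-1}$, the owner's label lies in $[x_t,\frac12+x_t)$ if and only if the other label lies in $[0,\frac12)$.
- On $e_{2t}$, the owner's label lies in $[x_t,x_{t-1})\cup[\frac12+x_t,1)$ if and only if the other label lies in $[\frac12,1)$.

The nodes with a given breakpoint $x$ form a subtree. At any point of the face, they therefore all put the same mass $F(x)$ to the left of $x$. The last two rules give
$$F(\tfrac12+x_t)-F(x_t)=F(\tfrac12),\qquad F(x_{t-1})-F(x_t)-F(\tfrac12+x_t)=-F(\tfrac12).$$
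Adding them yields $F(x_{t-1})=2F(x_t)$, so $F(x_n)=2^{-n}F(\frac12)$.

Giving each interval its length as mass defines a point of the face, with tree edges coupled through a common uniform variable. Hence some vertex of the face has $F(\frac12)>0$. That vertex has a positive coordinate of size at most $2^{-n}$. □

## D Proof of Theorem 4

The column $k=2$ is the classical half-integrality of $\mathcal L$ (Padberg, 1989). The lower bounds $2^{-O(m)}$ are in Lemma C.2. Since extra labels can be forbidden, $\omega_k$ is nonincreasing in $k$.

### D.1 Small coordinates

In each construction below, the displayed marginals obey the rules, so the face is nonempty. The small coordinate is constant on the face, and so occurs at a vertex.

*Necklaces, three labels.* A graph with an $n$-necklace has as a minor the path $1,\dots,n$ with a loop at each node. On each loop allow only $(1,2)$, $(2,1)$ and $(3,3)$, which forces $p_t(1)=p_t(2)$. Impose $y_1\ne3$ and $y_t=1\iff y_{t+1}\in\{1,2\}$. Then
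$$p_t=(2^{-t},\,2^{-t},\,1-2^{1-t}),$$
so $\omega_3\le2^{-n}$. In a simple graph, each bead contracts to a triangle. A minor-closed class with unbounded necklaces therefore contains an $n$-necklace on $3n$ nodes, for every $n$.

*Fans, four labels.* On the $2n$-fan with hub $0$, impose $y_1\in\{1,2\}$ and, wherever the indices exist,
$$y_{2t-1}=y_{2t},\qquad y_{2t}=1\iff y_{2t+1}\in\{1,2\},$$
$$y_{2t-1}\in\{1,3\}\iff y_0=1,\qquad y_{2t}\in\{2,3\}\iff y_0=1.$$
The hub rules force $p_{2t}(1)=p_{2t}(2)$, so $p_{2t}(1)=2^{-t}$. A feasible choice is $p_0(1)=\frac12$ and
$$p_{2t-1}=p_{2t}=(2^{-t},\,2^{-t},\,\tfrac12-2^{-t},\,\tfrac12-2^{-t}).$$
Hence $\omega_4\le2^{-n}$.

*Fans, three labels.* On the $n$-fan impose $y_1\ne1$, $y_n\ne3$, and
$$y_t=2\iff y_0=1,\qquad y_t\in\{1,2\}\iff y_{t+1}=1.$$
With $s=p_0(1)$, these rules force $p_t=((t-1)s,\,s,\,1-ts)$ and $s=1/n$. Hence $\omega_3\le1/n$.

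### D.2 Graphs without long necklaces

An *elimination of depth $h$* is a sequence $\mathcal V=U_0\supseteq\dots\supseteq U_h$ in which $U_{s+1}$ arises by deleting at most one node from each component of $G[U_s]$.

**Lemma D.1.** *For every $n$ there is an $h$ such that the following hold.*

*(a) If $G$ has no $n$-necklace, it has an elimination of depth $h$ with $G[U_h]$ a forest.*

*(b) If $G$ also has no $n$-fan minor, its kernel has an elimination of depth $(n+1)h$ that deletes every node.*

*Proof.* (a) The $2n\times2n$ grid contains an $n$-necklace, so it is not a minor of $G$. By the grid theorem (Robertson and Seymour, 1986), $G$ has a tree decomposition whose bags have at most $\tau=\tau(n)$ nodes.

Consider a component whose longest necklace has $l\ge1$ beads. Any two of its $l$-necklaces share a node. Otherwise, join them by a shortest path and absorb its interior into the bead where it starts. In each necklace, a segment of at least $(l+1)/2$ beads ends at the bead met by the path. Together these segments form a longer necklace, a contradiction.

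The bags meeting a given necklace form a subtree of the decomposition. Pairwise intersecting subtrees have a common node, so one bag meets every $l$-necklace of the component. Deleting it takes at most $\tau$ rounds and lowers $l$. Repeating this in all components leaves a forest after $h=n\tau$ rounds.

(b) The kernel is a minor of $G$, so it has neither obstruction. Apply (a) to it, and let $X$ be a remaining tree. Then $X$ has at most $h$ neighbors outside itself, at most one deleted in each round.

Let $P$ be a path in $X$. Removing its edges splits $X$ into subtrees, one per node of $P$. A subtree with $s$ nodes has total degree at least $3s$ in the kernel, and edges of $X$ account for at most $2s$ of this. So every subtree has a neighbor outside $X$.

If $P$ had $nh$ nodes, one outside node would be adjacent to $n$ of these subtrees, giving an $n$-fan minor. Hence all paths in $X$ have fewer than $nh$ nodes. Deleting $X$ level by level from a root takes at most $nh$ further rounds. □

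### D.3 Denominators under elimination

**Lemma D.2.** *Let $G$ have an elimination of depth $h$.*

*(a) If $U_h=\emptyset$, then $\omega_k(G)$ is at least a positive constant depending only on $k$ and $h$.*

*(b) If $G$ is simple and $G[U_h]$ is a forest, then $\omega_3(G)\ge(6m+2)^{-6\cdot8^h}$.*

*Proof.* Fix a vertex $v$ and a node coordinate $v_i(a)$. Add an unknown $\eta$ and the equation $\eta=p_i(a)$ to the system $\Sigma$ of Lemma C.2. The *height* of an integer system is the largest absolute value of its coefficients and constants.

For a component $X$ of $G[U_s]$, let $\Sigma_X$ consist of the equations that involve unknowns of $X$. We construct numbers $K_s$ such that solvability of $\Sigma_X$ in those unknowns is equivalent to an integer system of height at most $K_s$ in the other unknowns occurring in $\Sigma_X$.

*Induction step.* If no node is deleted from $X$, there is nothing to do. Otherwise let $x$ be the deleted node. No equation involves two components of $X-x$, so each of them can be eliminated separately, leaving height at most $K_{s+1}$. Then eliminate the $k$ unknowns of $x$ by cross-multiplication with a pivot equation. Each elimination takes height $K$ to at most $2K^2$. We may thus take $2K_s=(2K_{s+1})^{2^k}$.

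At $s=0$ we obtain equations in $\eta$ alone, with unique solution $v_i(a)$. So every node coordinate has denominator at most $(2K_h)^{2^{kh}}$. By Lemma C.2, every coordinate is a signed sum of at most $2k$ node coordinates. Hence
$$\omega_k(G)\ge(2K_h)^{-2k\cdot2^{kh}}.\tag{7}$$
In case (a), take $K_h=1$.

*Base case for three labels.* We show that $K_h=3m+1$ suffices in case (b). First rewrite $\Sigma$ edge by edge. Components of $\mathcal S_e$ with no edge only repeat the zero equations. There are one, two or three other components.

- With one, its equation follows from the normalization and zero equations.
- With two, one equation suffices. Its label sets have one or two elements, and the mass of two labels is one minus the mass of the third. It can therefore be written as $p_i(a)=p_j(b)$ or $p_i(a)+p_j(b)=1$.
- With three, the equations say that $p_j$ is a permutation of $p_i$.

Let $X$ be a tree of $G[U_h]$. Contract its edges of the third kind by substitution, keeping one normalization equation per resulting node. Then $\Sigma_X$ reads $Qp=r$, where the entries of $r$ are affine forms of height at most one in the outside unknowns. Each row of $Q$ is a normalization, has two entries $\pm1$ and belongs to an edge of the contracted tree, or has a single entry $\pm1$.

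Each edge of the contracted tree contributes at most one row. The bipartite row–column graph of $Q$ is therefore a forest. Every square submatrix then has at most one nonzero term in its determinant expansion, so $Q$ is totally unimodular.

Choose a row basis, which has at most $3m$ rows. By Cramer's rule, every other row is a combination of these with coefficients in $\{0,\pm1\}$. The system is solvable exactly when the same relations hold among the entries of $r$. These conditions have height at most $3m+1$, and (7) gives (b). □

With bounded necklaces, Lemmas D.1(a) and D.2(b) give $\omega_3\ge m^{-O(1)}$. With bounded fans as well, Lemmas D.1(b) and D.2(a) bound the granularity of the kernel, and hence of $G$, below by a constant for each $k$. Together with Section D.1, this proves every entry of the table. □
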